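# Kuznetsov's extensions of credal networks and the limits of d-separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under Kuznetsov's condition, expectation intervals of products are obtained by interval multiplication. The conditional version of the condition fails contraction, and this has cast doubt on its use in graphical models. We study credal networks of finite variables whose local credal sets are separately specified, finitely generated and strictly positive. On every directed acyclic graph there is a largest credal set that satisfies the Markov condition in Kuznetsov's sense, and linear programming gives its lower expectations. The main result is that this extension satisfies d-separation, for all local sets and any number of disjoint copies of the graph, if and only if the graph is transitive. For every other graph there are local sets on two copies such that, among the credal sets that do satisfy d-separation, none is largest. The extension of a single Markov chain satisfies d-separation for all local sets if and only if the chain has at most four nodes.

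**Keywords**

Sets of probability distributions, Kuznetsov's condition, credal networks, d-separation, natural extension.

## 1 Introduction

In Kuznetsov's theory [8], independence of $X$ and $Y$ is expressed by the identity

$$\mathbb E[f(X)g(Y)]=\mathbb E[f(X)]\times\mathbb E[g(Y)]\quad\text{for all } f,g, \tag{1}$$

in which $\mathbb E$ is an expectation interval and $\times$ is the interval product.

Cozman [4] showed that, for two finitely generated marginals, the largest credal set satisfying (1) is defined by products of their facets. He also introduced a conditional version of (1) and found that it fails contraction. In a Bayesian network, contraction is used to pass from the Markov condition to d-separation [9]. He therefore suspected that multivariate models would be hard to simplify through such judgements.

Cozman and de Campos [5] later treated several variables, gave a column generation algorithm and returned to the graphoid properties. For networks, more is known about other concepts. Under epistemic independence the Markov condition does not secure the usual separation properties [3, 7]. Under epistemic irrelevance there are a linear description, a theory of sub-networks and an asymmetric separation criterion [6]. We know of no corresponding results for Kuznetsov's condition.

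This paper develops them, for finite variables and for separately specified, finitely generated, strictly positive local sets. Section 3 constructs Kuznetsov's extension of an arbitrary network. Section 4 identifies parts of a network that can be handled in isolation. It shows that on *transitive* graphs both d-separation and Cozman's products of facets survive the loss of contraction.

Section 5 proves the converse and states the main result, Theorem 4. On two copies of any other graph, the judgements given by d-separation can be consistent and still have no natural extension. Section 6 concludes.

## 2 Credal sets, cones, networks

Every variable has finitely many values. We allow a single value, and call such a variable *constant*. A *credal set* is a nonempty closed convex set of densities. All densities are strictly positive, so conditioning is always defined.

We identify a credal set with the cone it generates. The cone $K(X|z)$ then consists of the slices $P(X,z)$ with $P\in K(X,Z)$. The dual cone $K^*$ consists of the functions with nonnegative lower expectation.

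The indicator of a configuration $z$ is $I_z$. For a table $P(X,Y)$ and a function $g(Y)$, write $\langle g,P\rangle=\sum_y g(y)P(X,y)$. Given cones $K$ for $X$ and $L$ for $Y$, put

$$K\otimes_{\min}L=\operatorname{cone}\{pq:\ p\in K,\ q\in L\},$$
$$K\otimes_{\max}L=\{P:\ (fg)\cdot P\ge0\text{ for all }f\in K^*,\ g\in L^*\}.$$

These are the tensor products of Namioka and Phelps [10]. The first is the strong extension, and the second is the set in Theorem 3 of [4]. By duality, $P\in K\otimes_{\max}L$ exactly when $\langle g,P\rangle\in K$ for all $g\in L^*$.

*The two products agree if $K$ has linearly independent generators $p_i$.* Indeed, any $P\in K\otimes_{\max}L$ can then be written uniquely as $\sum_i p_ir_i$. The condition $\langle g,P\rangle\in K$ gives $g\cdot r_i\ge0$ for all $g\in L^*$, so $r_i\in L$.

The next lemma combines results of [4] and [5]. We include a short proof.

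**Lemma 1** *A credal set $K(X,Y)$ satisfies (1) if and only if*
$$K(X)\otimes_{\min}K(Y)\subseteq K(X,Y)\subseteq K(X)\otimes_{\max}K(Y).$$

*Proof.* Assume the inclusions. Take nondegenerate intervals $[a_0,a_1]\supseteq\mathbb E[f]$ and $[b_0,b_1]\supseteq\mathbb E[g]$. Then $f=a_0f_0+a_1f_1$ with $f_0+f_1=1$ and $f_i\in K(X)^*$, and likewise for $g$. Each $E_P[fg]$ is thus a convex combination of the numbers $a_ib_j$. Shrinking the intervals gives $\subseteq$ in (1), and product densities give $\supseteq$.

Conversely, (1) gives the second inclusion at once. Let $p,q$ be exposed points of the marginals. Choose $f\in K(X)^*$ and $g\in K(Y)^*$ whose expectations vanish only at $p$ and $q$. By (1), some $P\in K(X,Y)$ has $E_P[(1+f)(1+g)]=1$, so its marginals are $p$ and $q$. The tables $P(X,y)$ lie in $K(X)$ and add up to the extreme point $p$. Hence $P=pq$. A compact convex set in finite dimension is the closed convex hull of its exposed points, so the first inclusion follows. $\square$

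Write $(X\perp_K Y\mid Z)$ if $K(X,Y|z)$ satisfies (1) for every $z$. The following properties appear in Theorem 4 of [4].

**Lemma 2** *The relation $\perp_K$ is symmetric. Moreover, $(X\perp_K (W,Y)\mid Z)$ implies $(X\perp_K Y\mid Z)$ and $(X\perp_K Y\mid (W,Z))$.*

*Proof.* Symmetry is clear. Summing out $W$ and slicing at $w$ are linear maps on the second factor. They carry the minimal product onto the minimal product with the image cone, and the maximal product into the corresponding maximal product. Apply Lemma 1. $\square$

A *network* consists of a directed acyclic graph $G$ with node set $V$, variables $X_v$, and a finitely generated credal set $L_v(\pi)$ for every node $v$ and configuration $\pi$ of its parents $\mathrm{pa}(v)$. We call $g\in L_v(\pi)^*$ a *local inequality*.

A set of nodes is *ancestral* if it contains the parents of its members. A *sink* of a set is a member with no children in that set. For disjoint $A,B,C$, we say that $C$ *d-separates* $A$ and $B$ if it separates them in the moral graph of the smallest ancestral set containing $A\cup B\cup C$ [9].

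A *Markov extension* of a network is a credal set $K(X_V)$ such that, for every $v$:

- $K(X_v|\pi)=L_v(\pi)$ for all $\pi$;
- given its parents, $X_v$ satisfies Kuznetsov's condition with the vector of its other nondescendants.

The extension is *global* if $(X_A\perp_K X_B\mid X_C)$ whenever $C$ d-separates $A$ and $B$.

## 3 Kuznetsov's extension of a network

We define a cone $M_S$ of tables on $X_S$ for each ancestral set $S$. Subscripts on tables denote marginals. Let $M_\emptyset=[0,\infty)$. For nonempty $S$, let $P\in M_S$ if, for every sink $v$ of $S$,

$$P_{S\setminus v}\in M_{S\setminus v}, \tag{2}$$
$$I_\pi\langle g,P\rangle\in I_\pi M_{S\setminus v}\quad\text{for all }\pi\text{ and all }g\in L_v(\pi)^*. \tag{3}$$

Condition (3) asks for a member of $M_{S\setminus v}$ that agrees with $\langle g,P\rangle$ on the event $\pi$. Nothing is asked outside that event.

**Theorem 1** *Every network has a largest Markov extension, namely $M_V$. It is finitely generated, and its marginal on an ancestral set $S$ is $M_S$.*

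*Proof.* It suffices to impose (3) on finitely many generators $g$, so all the cones are polyhedral by induction. Taking $g=I_{x_v}-\varepsilon$ with small $\varepsilon\ge0$ shows, again by induction, that their nonzero members are strictly positive.

Let $v$ be a sink of $S$, and choose a density $p(\cdot|\pi)\in L_v(\pi)$ for each $\pi$. We claim that

$$Q\in M_{S\setminus v}\ \Longrightarrow\ Qp\in M_S. \tag{4}$$

Conditions (2) and (3) are immediate at $v$. At another sink $w$, use induction on $|S|$. Summing out $X_w$ gives $Q_{S\setminus\{v,w\}}\,p\in M_{S\setminus w}$. For $g\in L_w(\pi)^*$ there is $Q'\in M_{S\setminus\{v,w\}}$ with $I_\pi\langle g,Q\rangle=I_\pi Q'$. Then $I_\pi\langle g,Qp\rangle=I_\pi Q'p$ and $Q'p\in M_{S\setminus w}$. This proves (4).

By (2) and (4), the cones are nonzero and have the stated marginals.

Now let $S$ consist of $v$ and its nondescendants. By (3) and (4), the slice of $M_S$ at $\pi$ lies between the two tensor products of $L_v(\pi)$ with the slice of $M_{S\setminus v}$. By Lemma 1, $M_V$ is a Markov extension.

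Finally, let $K$ be any Markov extension. For a sink $v$ of an ancestral set $S$, the nodes of $S\setminus v$ are nondescendants of $v$. Lemmas 1 and 2 give $I_\pi\langle g,P\rangle\in I_\pi K(X_{S\setminus v})$ for $P\in K(X_S)$. Induction yields $K(X_S)\subseteq M_S$. $\square$

We call $M_V$ *Kuznetsov's extension* of the network. To compute $\underline E[h]$, unfold the recursion, with one auxiliary table for each instance of (2) or (3), and minimize $h\cdot P$ subject to $\sum P=1$. With $n$ nodes and $k$ generating local inequalities in total, this linear program has at most $(n+k+1)^n$ tables. For $\underline E[h|c]$, minimize $(hI_c)\cdot P$ subject to $I_c\cdot P=1$.

## 4 Separation without contraction

A *block* is a set $D$ of nodes whose complement $N$ is ancestral. It *inherits its parents* if, whenever $u\to v\to w$ with $u\in N$ and $v\in D$, there is also an edge $u\to w$.

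Let $C\subseteq N$ contain all the parents that nodes of $D$ have in $N$. Substituting a configuration $c$ of $C$ into the local sets gives a *sub-network* on $D$, as in [6]. We denote its cones by $M^c_J$, for $J$ ancestral in $D$.

**Theorem 2** *Let $K$ be Kuznetsov's extension, with $D,N,C,c$ as above.*

*(a) We always have $K(X_{N\setminus C},X_D|c)\subseteq K(X_{N\setminus C}|c)\otimes_{\max}M^c_D$.*

*(b) If $D$ inherits its parents, then $K(X_D|c)=M^c_D$ and $(X_D\perp_K X_{N\setminus C}\mid X_C)$.*

*Proof.* (a) Fix $f\in K(X_{N\setminus C}|c)^*$. We show by induction on $J$ that $\langle fI_c,P\rangle\in M^c_J$ for every $P\in M_{N\cup J}$. For $J=\emptyset$ this is the choice of $f$.

A sink $v$ of $J$ is a sink of $N\cup J$, so (2) follows by induction. For (3), take a configuration $\rho$ of $\mathrm{pa}(v)\cap D$, and complete it with $c$ to a configuration $\pi$ of $\mathrm{pa}(v)$. For $g\in L_v(\pi)^*$ there is $P'\in M_{(N\cup J)\setminus v}$ with $I_\pi\langle g,P\rangle=I_\pi P'$. Then

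$$I_\rho\langle g,\langle fI_c,P\rangle\rangle=I_\rho\langle fI_c,P'\rangle\in I_\rho M^c_{J\setminus v}.$$

(b) We must extend each member of the sub-network's cone to the configurations that disagree with $c$. Fix densities $p_v(\cdot|\pi)\in L_v(\pi)$.

Let $S$ be ancestral. For a configuration $x$ of $S\cap N$, let $J(x)$ contain those $v\in S\cap D$ for which $x$ agrees with $c$ on $\mathrm{pa}(v)\cap N$. By inheritance, *if $v\in J(x)$, then all parents of $v$ in $D$ belong to $J(x)$.* For tables $R$ on $S\cap N$ and $Q$ on $S\cap D$, define

$$(R*Q)(x,y)=R(x)\,Q_{J(x)}(y_{J(x)})\prod_{v\in (S\cap D)\setminus J(x)}p_v\bigl(y_v\,|\,(x,y)_{\mathrm{pa}(v)}\bigr).$$

We claim that $R*Q\in M_S$ whenever $R\in M_{S\cap N}$ and $Q\in M^c_{S\cap D}$. Use induction on $|S|$, and let $v$ be a sink of $S$. Summing out $X_v$ just replaces $R$ or $Q$ by its marginal, which gives (2). For (3) there are three cases.

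1. *$v\in N$.* Only $R$ depends on $X_v$. Choose $R'\in M_{(S\cap N)\setminus v}$ with $I_\pi\langle g,R\rangle=I_\pi R'$. Then $I_\pi\langle g,R*Q\rangle=I_\pi(R'*Q)$.

2. *$v\in D$, and $\pi$ disagrees with $c$.* On the event $\pi$ we have $v\notin J(x)$. Thus $I_\pi\langle g,R*Q\rangle$ is $I_\pi(R*Q)_{S\setminus v}$ times the nonnegative number $g\cdot p_v(\cdot|\pi)$.

3. *$v\in D$, and $\pi$ agrees with $c$.* Let $\rho$ be the part of $\pi$ in $D$. Choose $Q'\in M^c_{(S\cap D)\setminus v}$ with $I_\rho\langle g,Q\rangle=I_\rho Q'$. On the event $\pi$, the set $J(x)$ contains $v$ and all the nodes of $\rho$. Marginalizing to $J(x)$ therefore preserves the last identity, and $I_\pi\langle g,R*Q\rangle=I_\pi(R*Q')$.

In each case the induction hypothesis gives (3), so the claim holds.

Take $S=V$. On the event $c$, the table $R*Q$ is the product $RQ$. Hence $K(X_{N\setminus C},X_D|c)$ contains $K(X_{N\setminus C}|c)\otimes_{\min}M^c_D$. Part (a) and Lemma 1 finish the proof. $\square$

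Theorem 1 and Lemma 2 turn this into a separation rule for arbitrary graphs.

**Corollary 1** *Let $A,B,C$ be disjoint, and restrict the graph to the smallest ancestral set containing them. Suppose that some block contains $A$, avoids $B$, inherits its parents, and has all its outside parents in $C$. Then Kuznetsov's extension satisfies $(X_A\perp_K X_B\mid X_C)$.*

Inheritance is also necessary for the equality in Theorem 2(b), if that equality is to persist when an isolated node joins the block.

**Example 1** Suppose that $u\to v\to w$ violates inheritance. Make these three variables binary and all others constant. Let

$$P(X_v=1|X_u=1)=\theta,\qquad P(X_w=1|X_v=1)=\tau,\qquad \theta,\tau\in[1/4,3/4],$$

and let all remaining local densities be uniform.

A member of $M_V$ is determined linearly by its slice at $X_v=1$. That slice lies in the tensor product of two cones with two independent generators each. So $M_V$ has four linearly independent generators, one for each extreme choice of $(\theta,\tau)$.

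Add an isolated variable $Y$ whose credal set $L$ is a quadrilateral. The new extension is $M_V\otimes_{\min}L$, by Theorem 2 and Lemma 1. Given $X_u=1$, it becomes $L'\otimes_{\min}L$, where $L'=K(X_v,X_w|X_u=1)$ is a quadrilateral with coordinates $(\theta,\theta\tau)$.

By Lemmas 1 and 2, $L'\otimes_{\max}L$ is a Markov extension of the sub-network. The two tensor products of quadrilaterals differ [10], so the equality fails. $\square$

A graph is *transitive* if $u\to v\to w$ always implies $u\to w$. Examples are naive Bayes graphs and all two-layer graphs. In precise probability, transitive graphs correspond to lattice conditional independence models [1].

To generalize Cozman's products of facets, consider the *product inequalities*

$$\Bigl(I_{x_T}\prod_{v\in J}g_v(X_v)\Bigr)\cdot P\ \ge\ 0. \tag{5}$$

Here $T$ is ancestral and $x_T$ is a configuration of $T$. The set $J$, possibly empty, consists of nodes outside $T$ whose parents lie in $T$, and $g_v\in L_v(x_{\mathrm{pa}(v)})^*$. Generators $g_v$ suffice, and no auxiliary tables are involved.

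**Theorem 3** *On a transitive graph, Kuznetsov's extension is global, and it is defined by inequalities (5).*

*Proof.* Every block inherits its parents.

Suppose that $C$ d-separates $A$ and $B$, and restrict the graph to the smallest ancestral set containing the three sets. Delete $C$ from the moral graph, and let $A'$ be the union of the components that meet $A$. Let $D$ contain the nodes $v$ whose family $\{v\}\cup\mathrm{pa}(v)$ meets $A'$.

By transitivity, the family of a node is contained in the family of each child. So $D$ is a block. Families are complete in the moral graph, so the family of each node of $D$ lies in $A'\cup C$. Since $A'\subseteq D$, the block contains $A$, avoids $B$, and has its outside parents in $C$. Corollary 1 applies.

On any graph, members of $M_V$ satisfy (5): marginalize to $T\cup J$ and apply (3) to the nodes of $J$ in turn.

For the converse we use induction on the number of nodes. Let $P$ satisfy (5), and let $v$ be a sink. The marginal $P_{V\setminus v}$ satisfies the product inequalities of the smaller network, which gives (2).

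By transitivity, $\mathrm{pa}(v)$ is ancestral. Put $D=V\setminus(\{v\}\cup\mathrm{pa}(v))$ and take $g\in L_v(\pi)^*$. The slice of $\langle g,P\rangle$ at $\pi$ satisfies the product inequalities of the sub-network on $D$: the one for $(T,J)$ is inequality (5) for $(T\cup\mathrm{pa}(v),\,J\cup\{v\})$. By induction this slice belongs to $M^\pi_D$. By Theorem 2(b), $M^\pi_D$ is the slice of $M_{V\setminus v}$ at $\pi$. This is (3). $\square$

For two nodes and no edge, we recover Theorem 3 of [4].

## 5 Graphs that are not transitive

We first build a chain $U\to Z\to Y$ in which $Y$ can be correlated with $U$ in a way that is forbidden to any variable independent of $(U,Z)$. The construction borrows the Clauser–Horne–Shimony–Holt inequality [2] and the Popescu–Rohrlich correlation [11]. The negative value in (7) below is a form of the known obstacle to "swapping" such correlations [12].

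**Example 2** For $a=(a_1,a_2)\in[-1,1]^2$, define a density on $\{1,2,3\}$ by

$$q(a)=\tfrac18(2+a_1,\ 2+a_2,\ 4-a_1-a_2)=q_0+a_1q_1+a_2q_2 .$$

These densities form a square $L$. The functions $\alpha_i=8I_i-2$, for $i=1,2$, satisfy $\alpha_i\cdot q(a)=a_i$. The cone $L^*$ is generated by the four functions $1\pm\alpha_i$.

Let $U$ take values in $\{1,\dots,5\}$. Call $\{1,2,3\}$ its *core*, let $e$ be the indicator of the core, and extend $\alpha_i$ by zero. Let $Z$ take values $z,\bar z$. Fix $\delta\in(0,1/2)$ and choose these local sets:

- $K(U)$ has the vertices $p_a=\frac14(q(a),\,h_a,\,3-h_a)$, where $a\in\{-1,1\}^2$ and $h_a=(3+a_1a_2)/2$.
- $P(z|u)=1/2$ on the core, and $P(z|u)\in[\delta,2\delta]$ for $u=4,5$.
- $K(Y|z)=K(Y|\bar z)=L$.

The four $p_a$ are linearly independent, because their coordinates span the functions $1,a_1,a_2,a_1a_2$. Write $M_{UZ}$ and $M_{UZY}$ for the cones of this chain. Put

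$$H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad F_\pm(U,Y)=2e(U)\pm\sum_{i,j}H_{ij}\,\alpha_i(U)\alpha_j(Y).$$

These functions vanish off the core. Since $|\sum H_{ij}a_ib_j|\le|b_1+b_2|+|b_1-b_2|\le2$, we have

$$F_\pm\cdot\bigl(q(a)q(b)\bigr)\ge0\quad\text{for all }a,b\in[-1,1]^2. \tag{6}$$

$\square$

**Lemma 3** *In Example 2, let $m=1/(1+8\delta)$.*

*(a) Every $T\in M_{UZ}\otimes_{\max}L$ satisfies $(I_zF_\pm)\cdot T\ge0$.*

*(b) There is a density $P_0\in M_{UZY}$ under which, conditional on $z$,*
$$E[e(U)]=m,\quad E[\alpha_i(U)]=E[e(U)\alpha_j(Y)]=0,\quad E[\alpha_i(U)\alpha_j(Y)]=mH_{ij}.$$

*Proof.* (a) The marginal $T(U,Y)$ lies in $K(U)\otimes_{\max}L$. By linear independence it equals $\sum_ap_ar_a$ with $r_a\in L$. On the core, $T(u,z,y)=T(u,y)/2$. Now use (6).

(b) Let $R_a\in M_{UZ}$ combine $p_a$ with $P(z|4)=2\delta/h_a$ and $P(z|5)=2\delta/(3-h_a)$. Its slice at $z$ is affine in $a$:

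$$R_a(U,z)=\bigl(q(a)/8,\ \delta/2,\ \delta/2\bigr)=s_0+a_1s_1+a_2s_2 .$$

Let $R$ be the average of the four $R_a$, and define

$$P_0(U,z,Y)=s_0q_0+\sum_{i,j}H_{ij}s_iq_j,\qquad P_0(U,\bar z,Y)=R(U,\bar z)\,q_0 .$$

The marginal of $P_0$ on $(U,Z)$ is $R$, which gives (2). Condition (3) is immediate at $\bar z$. At $z$, the table $\langle1\pm\alpha_j,P_0\rangle$ agrees with $R_a$ for $a=\pm(H_{1j},H_{2j})$. So $P_0\in M_{UZY}$. The expectations follow from $P_0(z)=1/8+\delta$. $\square$

Take a second copy $U'\to Z'\to Y'$, and let $c$ be the event $\{Z=z,Z'=z\}$. Define

$$F=F_-(U,Y'),\qquad F'=F_+(U',Y).$$

Let $P_0P_0'$ be the product of the two copies of $P_0$. Under this density $E[F'|c]=2m$. Also, since $HH^{\mathsf T}$ is twice the identity,

$$E[FF'|c]=4m^2-m^2\sum_{i,j,k,l}H_{ij}H_{kl}H_{il}H_{kj}=-4m^2. \tag{7}$$

We can now state the main result.

**Theorem 4** *For a directed acyclic graph $G$, the following are equivalent. Networks range over all finite value sets and all finitely generated, strictly positive local sets.*

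1. *$G$ is transitive.*
2. *For every network on $G$, Kuznetsov's extension is defined by the product inequalities (5).*
3. *For every network on finitely many disjoint copies of $G$, Kuznetsov's extension is global.*
4. *Every network formed by two disjoint, identical copies of a network on $G$ has a largest global extension.*

*Proof.* Disjoint unions of transitive graphs are transitive, so Theorem 3 shows that statement 1 implies statements 2 and 3. By Theorem 1, statement 3 implies statement 4.

Suppose now that $G$ is not transitive. It has a path $U\to Z\to Y$ with no edge $U\to Y$. Make all other variables constant.

*Statement 2 fails.* Let the three variables be binary. Give $U$ and $Z$ uniform local densities, and let $P(Y=1|Z)\in[1/4,3/4]$. Consider the density in which $P(Y=1|U,Z)$ is $1/4$ or $3/4$ according to the value of $U$. It satisfies (5), since an ancestral set that contains $Z$ also contains $U$. It violates (3): the set $K(U|z)$ is a single density, so (3) forces $U$ and $Y$ to be stochastically independent given $z$.

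*Statement 4 fails.* Use the local sets of Example 2 in both copies.

Deleting the constant variables from a d-separation in the two copies of $G$ gives a d-separation in the two chains. Every d-separation in the two chains arises in this way, because the parents of $Y$ d-separate it from $U$ in $G$. We may therefore work with the two chains alone.

We first show that no global extension $K$ contains $P_0P_0'$. In $K$ the two chains satisfy Kuznetsov's condition. For $g\in L^*$, the function $I_z(Z')g(Y')$ has nonnegative lower expectation. By Lemma 1 and Theorem 1, for each $P\in K$,

$$P(U,Z,Z'=z,Y')\in M_{UZ}\otimes_{\max}L .$$

Lemma 3(a) gives $\underline E[F|c]\ge0$, and by symmetry $\underline E[F'|c]\ge0$. The pair $(Z,Z')$ d-separates $(U,Y')$ from $(U',Y)$, so $\underline E[FF'|c]\ge0$. By (7), $P_0P_0'\notin K$.

Next, let $K_s$ be the convex hull of the Bayesian networks on the second chain whose local densities belong to the local sets. Put

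$$K_1=M_{UZY}\otimes_{\min}K_s .$$

We show that $K_1$ is a global extension. It has the required local sets. A d-separation splits into one statement on each chain, and the only nontrivial statement on a chain separates its ends. Both factors of $K_1$ satisfy that statement. This gives the first inclusion of Lemma 1.

For the second inclusion, take $f$ and $g$ in the conditional dual cones of the two separated sets. Take a generator of $K_1$ whose second factor is a Bayesian network. After conditioning, that factor is a product across the two sets. Summing $f$ and $g$ against its two parts gives functions in the corresponding dual cones of the first chain. Their product has nonnegative expectation, as required.

Exchanging the chains gives another global extension $K_2$. Any global extension containing $K_1$ and $K_2$ would have $P_0$ in one marginal and $P_0'$ in the other. By Lemma 1 it would contain $P_0P_0'$, which is impossible. So there is no largest global extension. $\square$

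The proof shows that each chain may keep its full Kuznetsov's extension, but they cannot both do so. A variant of the example works within a single chain.

**Theorem 5** *Kuznetsov's extension is global for every network on the chain $X_1\to\dots\to X_n$ if and only if $n\le4$. For $n\ge5$ there are finitely generated, strictly positive local sets for which $(X_3\perp_K(X_1,X_5)\mid(X_2,X_4))$ fails.*

*Proof.* For $n\le3$ the Markov condition suffices. For $n=4$, Lemma 2 leaves only $(X_1\perp_K(X_3,X_4)\mid X_2)$ to be checked. Theorem 2(a) gives the second inclusion of Lemma 1. The extension of the sub-network $X_3\to X_4$ consists of products $p(X_3)p(X_4|X_3)$ of local densities, so (4) gives the first.

For $n\ge5$ it suffices, by Theorem 1, to treat $n=5$. Merge $Y$ and $U'$ into one variable $W=(Y,U')$, and consider

$$U\to Z\to W\to Z'\to Y'.$$

Let $K(W|Z)=L\otimes_{\min}K(U')$ for both values of $Z$. Keep all other local sets of Example 2.

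The density $P_0P_0'$ belongs to the extension. Indeed, for $p\in K(U')$, summing a local inequality of $W$ against $p$ gives a member of $L^*$. So $P_0\,p$ belongs to the cone of the first three nodes. By (4), $P_0R'$ belongs to the cone of the first four, for every $R'\in M_{U'Z'}$. Conditions (2) and (3) at $Y'$ now follow from those for $P_0'$.

Let $P$ be any density in the extension. By (3), local inequalities hold given any configuration of the preceding variables. In particular, given $(U,Z)$, the variable $U'$ lies in the core with probability $1/4$, and then $Z'=z$ with probability $1/2$. Define

$$T(U,Z,Y')=\sum_W e(U')\,P(U,Z,W,Z'=z,Y').$$

For $g\in L^*$, condition (3) supplies a table $R$, in the cone of the first four nodes, that agrees with $\langle g,P\rangle$ on $\{Z'=z\}$. The same two probabilities apply to $R$, so

$$\langle g,T\rangle=R(U,Z)/8\in M_{UZ}.$$

Lemma 3(a) gives $E_P[F\,e(U')|c]\ge0$. Moreover,

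$$P(U'\notin\text{core}\,|\,c)\le\frac{(3/4)(2\delta)}{1/8}=12\delta .$$

Hence $\underline E[F+\kappa\delta\,|\,c]\ge0$, where $\kappa=12\max|F|$ does not depend on $\delta$.

Also $\underline E[F'|c]\ge0$. This follows from (6), because $F'$ vanishes off the core, the likelihood of $Z'=z$ is constant on the core, and $K(W|z)$ is generated by products.

Now $F+\kappa\delta$ is a function of $(U,Y')$ and $F'$ is a function of $W$. Kuznetsov's condition would give their product a nonnegative lower expectation given $c$. By (7), its conditional expectation under $P_0P_0'$ is $-4m^2+2\kappa\delta m$. This is negative for small $\delta$. $\square$

By Theorem 1, the same failure occurs in every hidden Markov model built on this chain, whatever its emission sets.

## 6 Conclusion

For the networks considered here, Kuznetsov's Markov condition always has a natural extension, and that extension can be computed by linear programming. On transitive graphs the loss of contraction does not affect separation in this extension: d-separation holds, blocks can be handled in isolation, and products of local inequalities give all the constraints.

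For other graphs the concern raised in [4] is justified. Two copies of one missing transitive edge can make d-separation fail. Imposing d-separation does not repair this, since the resulting judgements may have no largest model.

We have not classified the individual statements that hold on a given graph. Corollary 1 is sufficient but not necessary, as the four-node chain shows. Nor have we listed all the graphs on which a single copy of the network satisfies d-separation. The linear programs can be exponentially large, so efficient methods for useful families remain to be found.
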